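\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\oV}{\overline V}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Propagation of chaos without weight scaling in networks of\\ Hodgkin--Huxley and FitzHugh--Nagumo neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

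\begin{document}
\maketitle

\begin{abstract}
We prove that networks of stochastic Hodgkin--Huxley or FitzHugh--Nagumo neurons, coupled by chemical synapses with nonnegative conductances, propagate chaos without any scaling assumption on the synaptic weights. Suppose that the weights are constant in time and independent, with laws that depend only on the populations of the two neurons. On a bounded time interval and for smooth test functions, any $k$ neurons are then within $Ck^2/N_{\min}$ of $k$ independent solutions of a self-consistent equation, where $N_{\min}$ is the size of the smallest population. The order $1/N_{\min}$ is optimal. The constant $C$ does not depend on the laws of the weights, which may be sparse or dense, arbitrarily large, and without moments. We assume smooth coefficients and independent bounded initial conditions, with amounts of neurotransmitter bounded away from zero. We also describe all the large-network limits, including those in which the total conductance diverges. Under a nondegeneracy condition, we characterize the weights for which the neurons stay close to the McKean--Vlasov processes driven by the same noise.
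\end{abstract}

\section{Introduction}

Baladron et al.~\cite{BFFT} proposed a mean-field description of networks of Hodgkin--Huxley and FitzHugh--Nagumo neurons with chemical synapses. Bossy, Faugeras and Talay~\cite{BFT} proved that these networks propagate chaos. In both papers a neuron receives the same maximal conductance from all the neurons of a given population, and this conductance is divided by the size of the population.

Real synapses are sparse and very unequal. In the cultures studied by Barral and Reyes~\cite{BR}, their strength decays only like the inverse square root of their number, as in the theory of van Vreeswijk and Sompolinsky~\cite{VS}. The total conductance then diverges with the size of the network. Why neurons remain weakly correlated in such a regime is a basic question of theoretical neuroscience~\cite{Renart}. The usual coupling argument~\cite{Sznitman} does not answer it, because its constant grows exponentially with the total weight.

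The rigorous results that we know of treat one scaling at a time. For weight matrices with bounded row sums and small entries, Jabin, Poyato and Soler~\cite{JPS} obtain mean-field limits when the column sums are also bounded, and Lacker, Yeung and Zhou~\cite{LYZ} obtain sharp entropy estimates when the noise is nondegenerate. Sparse graphs are treated by local weak convergence~\cite{ORS,LRW}. Centered weights of order $N^{-1/2}$ lead to Gaussian fields; see~\cite{Touboul} for a recent account. For diverging total weights, Qui\~ninao and Touboul~\cite{QT} conjecture that the network collapses onto a balanced state. They prove a result of this kind for a one-dimensional model, taking the mean-field limit first.

We show that for conductance-based synapses a single estimate covers all nonnegative weights. Let $J^{ij}\ge0$ be the weight of the synapse from $j$ to $i$, for the moment constant in time. Our bounds depend on the weights only through the ratios
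\[
P_{ij}=\frac{J^{ij}}{1+\sum_l J^{il}},
\]
although no such normalization appears in the equations. We work on a bounded time interval, with smooth coefficients and independent bounded initial conditions whose neurotransmitter variables are bounded away from zero. The rows of $J$ are independent and do not depend on the activity. We prove three results.

First, for smooth test functions, any $k$ neurons are within $Ck^2\max_{i,j}\E P_{ij}$ of independent solutions of a self-consistent equation, the cavity equation (Theorem~\ref{thm:chaos}). The constant depends neither on $N$ nor on the weights. If each row is exchangeable within each population, then $\E P_{ij}\le1/N_{\min}$ whatever its law. The resulting rate is optimal. To our knowledge, such a rate, uniform from sparse to dense networks, is new even for bounded row sums. The theorem also covers a class of time-dependent weights which contains the sign-preserving conductances of~\cite{BFFT,BFT}.

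Second, replacing the cavity equation by the McKean--Vlasov equation adds an error of order at most $\max_i\E\sum_jP_{ij}^2$. We prove a matching lower bound for constant weights, nondegenerate initial conditions and comparable excitation and inhibition (Theorem~\ref{thm:MV}).

Third, for constant weights and statistically homogeneous populations, we identify all the limits as $N\to\infty$ (Theorem~\ref{thm:limits}). In particular we prove the collapse predicted in~\cite{QT}, in the sense of convergence in probability, for nonnegative chemical conductances and any rate of divergence. We also find the dynamics on the balanced state (Corollary~\ref{cor:balance}).

Our starting point is the observation in~\cite{BFT} that the synaptic current is mean reverting, because conductances are positive. There, this term is dropped from the estimates since it has a good sign. We keep it: the cutoff of the synaptic noise used in~\cite{BFT} keeps the neurotransmitter variables away from zero, so the damping is proportional to the total weight. The suppression of fluctuations by large conductances is well known in neuroscience, and is analyzed for neurons with prescribed input statistics in~\cite{SHB,Becker}. The cavity equation comes from the physics of sparse directed networks~\cite{DGZ,Metz}. We also use the resampling identity of Chatterjee~\cite{Chatterjee}, and a metric of Zolotarev type as in the contraction method~\cite{NS}.

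\section{The models}

We fix a time $T>0$ and a set $\mathcal P$ of $\bar p$ populations. Population $\alpha$ has $N_\alpha$ neurons. We set $N=\sum_\alpha N_\alpha$ and $N_{\min}=\min_\alpha N_\alpha$, and write $p(i)$ for the population of neuron $i$. The state of this neuron is $X^i=(V^i,q^i,y^i)$, where $V^i$ is the membrane potential and $y^i$ the proportion of available neurotransmitter. The variable $q^i$ takes values in a set $\mathsf Q$. It is the recovery variable $w\in\mathsf Q=\R$ in the FitzHugh--Nagumo model, and the triple of gating variables $(n,m,h)\in\mathsf Q=[0,1]^3$ in the Hodgkin--Huxley model.

\subsection{The $N$-neuron model}

For $p(i)=\alpha$, the equations are
\begin{equation}\label{eq:network}
\left\{
\begin{aligned}
dV^i_t&=F_\alpha(t,V^i_t,q^i_t)\,dt-\sum_{j=1}^NJ^{ij}_t\,y^j_t\,\big(V^i_t-\oV^{\alpha p(j)}\big)\,dt+\sigma_\alpha\,dW^{i,V}_t,\\
dy^i_t&=\big(a^\alpha_rS_\alpha(V^i_t)(1-y^i_t)-a^\alpha_dy^i_t\big)dt
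+\sqrt{|a^\alpha_rS_\alpha(V^i_t)(1-y^i_t)+a^\alpha_dy^i_t|}\;\chi(y^i_t)\,dW^{i,y}_t,
\end{aligned}\right.
\end{equation}
together with either
\[
dw^i_t=c_\alpha(V^i_t+a_\alpha-b_\alpha w^i_t)\,dt
\]
or, for $x=n,m,h$,
\[
dx^i_t=\big(\rho_x(V^i_t)(1-x^i_t)-\zeta_x(V^i_t)x^i_t\big)dt
+\sqrt{|\rho_x(V^i_t)(1-x^i_t)+\zeta_x(V^i_t)x^i_t|}\;\chi(x^i_t)\,dW^{i,x}_t .
\]
The constants $\oV^{\alpha\gamma}$ are the reversal potentials. They determine whether a synapse is excitatory or inhibitory, and all the weights $J^{ij}_t$ are nonnegative. The choices $\sigma_\alpha=0$ and $\chi=0$ are allowed.

We set $z=(q,y)$ and abbreviate its equations as $dz^i_t=b(X^i_t)dt+\varsigma(X^i_t)dW^{i,z}_t$. The \emph{environment} $e_i$ and the \emph{datum} $\xi_i$ of neuron $i$ are
\[
e_i=\big((J^{ij})_{j\le N},X^i_0,W^{i,V}\big),\qquad \xi_i=(e_i,W^{i,z}).
\]
Our estimates are expressed in terms of
\begin{equation}\label{eq:P}
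\kappa^i_t=\sum_jJ^{ij}_t,\qquad P_{ij}=\sup_{t\le T}\frac{J^{ij}_t}{1+\kappa^i_t},\qquad
\varepsilon=\max_{i,j}\E P_{ij},\qquad \delta=\max_i\E\sum_jP_{ij}^2 .
\end{equation}

\subsection{The decoupled models}

Let $\cY=C([0,T];[y_*,1])$, where $y_*>0$ is fixed in Remark~\ref{rem:ystar}. For $u=(u^j)\in\cY^N$, the \emph{response} $\Phi_i(\xi_i,u)$ is the solution of the equations of neuron $i$ when $y^j$ is replaced by $u^j$ in the synaptic sum.

Let $\lambda=(\lambda_j)_{j\le N}$ be a family of probability laws on $\cY$. Take $Y=(Y^j)$ with law $\bigotimes_j\lambda_j$, independent of $\xi_i$, and set
\[
X^{i,\lambda}=\Phi_i(\xi_i,Y),\qquad (\cT\lambda)_i=\text{law of the $y$-component of }X^{i,\lambda}.
\]

\paragraph{The cavity model.} The cavity equation is
\begin{equation}\label{eq:cavity}
\mu=\cT\mu ,
\end{equation}
and we write $\widehat X^i=X^{i,\mu}$. The neuron keeps its weights, and its presynaptic neurons are made independent.

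\paragraph{The mean-field model.} Let $(\mathfrak m\lambda)_j$ be the Dirac mass at the mean path of $\lambda_j$. The McKean--Vlasov equation is
\begin{equation}\label{eq:MV}
\widetilde\mu=\cT\mathfrak m\widetilde\mu ,
\end{equation}
and we write $\widetilde X^i=X^{i,\mathfrak m\widetilde\mu}$. Thus $\widetilde X^i$ is a function of $\xi_i$, and it solves \eqref{eq:network} with $\E\widetilde y^j_t$ in place of $y^j_t$ in the synaptic sum.

\subsection{Hypotheses}

The following two hypotheses are in force throughout the paper.

\begin{hypothesis}[The neurons]\label{hyp:cell}
There is a constant $L\ge1$ such that the following holds.
\begin{itemize}
\item[(i)] \textbf{Ion channels.} The function $\chi$ is $C^2$, with compact support in $(0,1)$. The functions $\rho_x,\zeta_x$ are $C^2$, bounded together with their first two derivatives, and bounded below by a positive constant.
\item[(ii)] \textbf{Synapses.} Each $S_\alpha$ is a positive logistic sigmoid, and $a^\alpha_r,a^\alpha_d>0$.
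\item[(iii)] \textbf{Membrane.} Each $F_\alpha$ and its first two derivatives in $(v,q)$ are continuous on $[0,T]\times\R\times\mathsf Q$, and on this set
\[
\partial_vF_\alpha\le L,\quad |F_\alpha(t,0,q)|\le L(1+|q|),\quad |\nabla_qF_\alpha|\le L(1+|v|),\quad |\nabla^2_{v,q}F_\alpha|\le L(1+|v|+|q|)^L .
\]
\item[(iv)] \textbf{Initial conditions.} Almost surely $q^i_0\in\mathsf Q$, $|V^i_0|+|q^i_0|\le L$ and $1/L\le y^i_0\le1$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}[The weights]\label{hyp:weights}\
\begin{itemize}
\item[(i)] The processes $J^{ij}$ are continuous and nonnegative. The $N$ rows $(J^{ij})_{j\le N}$, the $N$ initial states and all the Brownian motions are mutually independent.
\item[(ii)] There is a constant $D\ge1$ such that $\sum_jP_{ij}\le D$ almost surely, for every $i$.
\end{itemize}
\end{hypothesis}

The letter $C$ denotes constants that depend only on $T$, $D$, $L$ and the coefficients of the neurons, including the reversal potentials. \emph{They never depend on $N$ or on the laws of the weights.}

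\begin{remark}\label{rem:weights}
Hypothesis~\ref{hyp:weights}(ii) restricts only the dependence on time. All constant weights satisfy it with $D=1$. It holds with $D=\bar p$ when $J^{ij}_t=\mathsf w_{ij}\Theta^{ip(j)}_t$ with arbitrary nonnegative factors. The sign-preserving model of~\cite{BFFT,BFT} is the case in which $\mathsf w_{ij}=1/N_{p(j)}$ and the $\Theta^{i\gamma}$ are Cox--Ingersoll--Ross processes.

If the law of each row is invariant under the permutations of each population, then
\begin{equation}\label{eq:exch}
\varepsilon\le D/N_{\min}.
\end{equation}
If $J^{ii}=0$ and the invariance of row $i$ is only required for permutations fixing $i$, then $\varepsilon\le D/(N_{\min}-1)$. Deterministic matrices and spatially inhomogeneous random graphs are also allowed.
\end{remark}

\begin{remark}\label{rem:ystar}
Near $0$ and $1$, the proportions $x^i$ and $y^i$ have no noise and an inward drift. Hence they stay in $[0,1]$; see also~\cite[Section~3]{BFT}. Choose $r_0\in(0,1/L]$ such that $\chi=0$ on $[0,r_0]$. While $y^i<r_0$ we have $dy^i\ge-a^\alpha_dy^idt$. Therefore, whatever the potential does,
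\[
y^i_t\ge y_*:=r_0\exp\big(-T\max_\alpha a^\alpha_d\big),\qquad t\le T.
\]
\end{remark}

\begin{remark}
Hypothesis~\ref{hyp:cell}(iii) holds for $F=v-v^3/3-w+I(t)$ and for
\[
F=I(t)-g_Kn^4(v-E_K)-g_{Na}m^3h(v-E_{Na})-g_L(v-E_L),
\]
with $I$ continuous. By (i) and (ii), the arguments of the square roots are bounded below on the support of $\chi$. So $b$ and $\varsigma$ have bounded first and second derivatives on the convex set $\R\times\mathsf Q\times[0,1]$.

Given the weights, all the coefficients are locally Lipschitz. The network and the responses thus have unique strong solutions up to explosion. The first estimate in the proof of Lemma~\ref{lem:apriori} holds up to that time and excludes explosion.
\end{remark}

\section{A neuron driven by arbitrary conductances}\label{sec:one}

In this section we fix a neuron $i$ and omit the indices $i$ and $\alpha$ where possible. We show that its sensitivity to its $j$-th input is of order $P_{ij}$, however large the weights are.

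We use a filtration in which the environments are known at time $0$ and the $W^{l,z}$ are Brownian motions. The equation for $V$ is then a pathwise integral equation. An \emph{input} is an adapted process with paths in $\cY^N$. For an input independent of $\xi_i$, the response is obtained by inserting it in a jointly measurable version of $\Phi_i$.

Let $\cG$ be a sub-$\sigma$-field of the initial $\sigma$-field for which $e_i$ is measurable. We write $\E_J$ for expectation given the weights. For $p\in\{2,4\}$ we set
\[
\|Z\|_t=\sup_{s\le t}|Z_s|,\qquad [Z]_p(t)=\E\big[\|Z\|_t^p\,\big|\,\cG\big]^{1/p},\qquad A_t=y_*\int_0^t(1+\kappa_s)\,ds .
\]

The driving force $V-\oV$ is unbounded and is multiplied by the weights. The first lemma controls this product.

\begin{lemma}\label{lem:apriori}
There are a random variable $M\ge1$ and a continuous process $U\ge0$, both functions of $e_i$, such that the response to every input satisfies
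\[
\|X\|_T\le M,\qquad |V_t|\le C+U_t\quad(t\le T).
\]
For every $r>0$ there is a constant $C(r)$, independent of $N$ and of the weights, such that
\begin{equation}\label{eq:expmom}
\E_J\exp\Big(rM+r\int_0^T(1+\kappa_t)U_t\,dt\Big)\le C(r).
\end{equation}
\end{lemma}

\begin{proof}
Let $R=L+\max|\oV^{\alpha\gamma}|$. Suppose that $V_t>R$, and let $s$ be the last time before $t$ at which $V=R$. On $[s,t]$ the synaptic drift is at most $-y_*\kappa(V-R)\le0$, and $F\le L(1+|V|+|q|)$. The case $V_t<-R$ is symmetric. In both models $|q_t|\le C(1+\|V\|_t)$. Hence
\[
\|V\|_t\le R+C\int_0^t(1+\|V\|_s)\,ds+2|\sigma|\,\|W^V\|_T .
\]
By Gronwall's lemma we may take $M=C(1+|\sigma|\,\|W^V\|_T)$.

On the same interval $[s,t]$ we now have $d(V-R)\le-(V-R)\,dA+CM\,dt+\sigma\,dW^V$. Put
\[
\mathcal N_t=\sigma\int_0^te^{A_s}dW^V_s,\qquad Z^\pm_t=e^{-A_t}\sup_{s\le t}\big(\pm(\mathcal N_t-\mathcal N_s)\big).
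\]
The integral is defined pathwise, since $A$ is $C^1$. Variation of constants gives $|V_t|\le R+1+U_t$, where
\[
U_t=(Z^+_t-1)_++(Z^-_t-1)_++CM\int_0^te^{-(A_t-A_s)}ds .
\]
The integral of the last term against $dA_t$ is at most $CMT$.

For the first two terms we fix the weights and use the natural filtration of $W^V$. Then $dZ^\pm=-Z^\pm dA\pm\sigma\,dW^V+d\ell^\pm$, where $\ell^\pm$ increases only when $Z^\pm=0$. Choose $\varphi\in C^2(\R_+)$ with $\varphi(0)=\varphi'(0)=0$, $0\le\varphi'\le1$ and $\varphi'=1$ on $[1,\infty)$. It\^o's formula for $\varphi(Z^\pm)\ge0$ yields
\[
\int_0^T(Z^\pm_t-1)_+\,dA_t\le\int_0^TZ^\pm_t\varphi'(Z^\pm_t)\,dA_t\le C\pm\sigma\int_0^T\varphi'(Z^\pm_t)\,dW^V_t .
\]
The last martingale has bracket at most $\sigma^2T$, and $M$ has Gaussian tails. H\"older's inequality gives \eqref{eq:expmom}.
\end{proof}

All the perturbations that we need solve linear systems of the form
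\begin{equation}\label{eq:linear}
\left\{
\begin{aligned}
dZ^V_t&=\big((F^v_t-G_t)Z^V_t+F^z_t\cdot Z^z_t+r_t\big)\,dt,\\
dZ^z_t&=(b_tZ_t+r'_t)\,dt+(\varsigma_tZ_t+r''_t)\,dW^z_t,
\end{aligned}\right.
\qquad Z=(Z^V,Z^z),\quad Z_0=0 .
\end{equation}
All the coefficients and forcing terms are adapted and bounded by a finite $\cG$-measurable variable, and
\[
F^v_t\le L,\qquad G_t\ge y_*\kappa_t,\qquad |F^z_t|\le CM,\qquad |b_t|+|\varsigma_t|\le C .
\]

\begin{lemma}\label{lem:linear}
There is a constant $C_1\geq1$ with the following property. Let $H$ be a $\cG$-measurable nondecreasing function such that
\[
\Big[\int_0^\cdot e^{-(A_\cdot-A_s)}|r_s|\,ds\Big]_p+[r']_p+[r'']_p\le H,
\]
and set $H^\sharp(t)=H(t)+C_1M\int_0^te^{C_1M(t-s)}H(s)\,ds$. Then
\[
[Z]_p(t)\le CH^\sharp(t),\qquad [Z^z]_p(t)\le C\int_0^t(t-s)^{-1/2}H^\sharp(s)\,ds .
\]
\end{lemma}

\begin{proof}
We have $\exp\int_s^t(F^v-G)\le Ce^{-(A_t-A_s)}$. By variation of constants, the nondecreasing function $g=[Z^V]_p+H$ satisfies
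\[
g(t)\le CH(t)+CM\int_0^t[Z^z]_p(s)\,ds .
\]
The Burkholder--Davis--Gundy and Minkowski inequalities, followed by Gronwall's lemma, give
\[
[Z^z]_p(t)^2\le C\int_0^tg(s)^2ds .
\]
In particular $[Z^z]_p\le Cg$. A second application of Gronwall's lemma gives $g\le CH^\sharp$. Finally, every nonnegative nondecreasing function satisfies
\[
\Big(\int_0^tg(s)^2ds\Big)^{1/2}\le\frac12\int_0^t(t-s)^{-1/2}g(s)\,ds .
\]
Indeed this is an equality for the indicator of an interval $[s_0,t]$. The general case follows by superposition and Minkowski's inequality.
\end{proof}

We set
\[
\Lambda_i(t)=2C_1Mt+\int_0^t(1+\kappa_s)U_s\,ds .
\]
Given the weights, the variables $\Lambda_1(T),\dots,\Lambda_N(T)$ are independent. By \eqref{eq:expmom}, each of their exponential moments is bounded independently of the weights.

\begin{proposition}\label{prop:lip}
There are linear order-preserving operators $\cL_i,\cK_i$, acting on nonnegative nondecreasing functions on $[0,T]$ and determined by $e_i$, with the following properties.
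\begin{itemize}
\item[(a)] Let $\Delta u$ be the difference of two inputs and $\Delta X=(\Delta V,\Delta z)$ the difference of the responses. With $g=\sum_jP_{ij}[\Delta u^j]_p$,
\[
[\Delta X]_p\le\cL_ig,\qquad[\Delta z]_p\le\cK_ig .
\]
\item[(b)] If $\beta>0$ and $t\mapsto B(t)-\Lambda_i(t)-\beta t$ is nondecreasing, then
\[
\cL_ie^B\le Ce^B,\qquad\cK_ie^B\le C\beta^{-1/2}e^B .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let the inputs be $u$ and $u-\Delta u$, and let $V^\circ$ be the potential of the second response. By the mean value formula, $\Delta X$ solves \eqref{eq:linear} with $r'=r''=0$ and
\begin{equation}\label{eq:forcing}
G_t=\sum_jJ^{ij}_tu^j_t,\qquad r_t=\sum_jJ^{ij}_t\big(\oV^{\alpha p(j)}-V^\circ_t\big)\Delta u^j_t .
\end{equation}
Lemma~\ref{lem:apriori} gives $|r_t|\le(1+\kappa_t)(C+U_t)\sum_jP_{ij}|\Delta u^j_t|$. Moreover $\int_0^te^{-(A_t-A_s)}(1+\kappa_s)ds\le1/y_*$. Since $\kappa$, $U$ and the $P_{ij}$ are $\cG$-measurable, Lemma~\ref{lem:linear} applies with $H=C\mathcal Ag$, where
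\[
\mathcal Ag(t)=g(t)+\int_0^t(1+\kappa_s)U_s\,g(s)\,ds .
\]
This proves (a), with $\cL_ig=C(\mathcal Ag)^\sharp$ and $\cK_ig(t)=\int_0^t(t-s)^{-1/2}\cL_ig(s)\,ds$.

For (b), we have $B(s)\le B(t)-(\Lambda_i(t)-\Lambda_i(s))-\beta(t-s)$ for $s\le t$. This implies the three bounds
\[
\mathcal Ae^B\le2e^B,\qquad(e^B)^\sharp\le2e^B,\qquad\int_0^t(t-s)^{-1/2}e^{B(s)}ds\le\sqrt{\pi/\beta}\;e^{B(t)} .\qedhere
\]
\end{proof}

The optimal rate requires an expansion to second order. For $\eta\in C([0,T])^N$, for a path $Z$ and for $\beta\ge1$, we set
\[
|\eta|_i=\sum_jP_{ij}\|\eta^j\|_T,\qquad\|Z\|_{(\beta)}=\sup_{t\le T}e^{-\beta t}|Z_t| .
\]

\begin{proposition}\label{prop:second}
Let $u\in\cY^N$ be deterministic. There are processes $\dot X[\eta]$, linear in $\eta\in C([0,T])^N$, such that $Z=\dot X[\eta]$ satisfies
\begin{equation}\label{eq:first}
\big(\E_J\|Z\|_T^2\big)^{1/2}\le C|\eta|_i,\qquad
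\big(\E_J\|Z^z\|_{(\beta)}^2\big)^{1/2}\le C\beta^{-1/4}\sum_jP_{ij}\|\eta^j\|_{(\beta)},
\end{equation}
with $C$ independent of $\beta\ge1$. If $u+\eta\in\cY^N$, then $\Delta X=\Phi_i(\xi_i,u+\eta)-\Phi_i(\xi_i,u)$ also satisfies \eqref{eq:first}, and
\begin{equation}\label{eq:remainder}
\E_J\|\Delta X-\dot X[\eta]\|_T\le C|\eta|_i^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $X=\Phi_i(\xi_i,u)$. Define $\dot X[\eta]$ by \eqref{eq:linear}, taking for $F^v_t,F^z_t,b_t,\varsigma_t$ the derivatives of $F,b,\varsigma$ at $X_t$, and
\[
G=\sum_jJ^{ij}u^j,\qquad r=\sum_jJ^{ij}(\oV^{\alpha p(j)}-V)\eta^j,\qquad r'=r''=0 .
\]
The proof of Proposition~\ref{prop:lip}(a) applies to $\dot X[\eta]$, with $g(t)=\sum_jP_{ij}\|\eta^j\|_t$. Let $\mathsf s=\sum_jP_{ij}\|\eta^j\|_{(\beta)}$, so that $g(t)\le|\eta|_i$ and $g(t)\le\mathsf se^{\beta t}$. Use part (b), first with $B=t+\Lambda_i$ and then with $B=\beta t+\Lambda_i$. For $Z=\dot X[\eta]$ and for $Z=\Delta X$, we get
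\begin{equation}\label{eq:L4}
[Z]_4(T)\le Ce^{\Lambda_i(T)}|\eta|_i,\qquad[Z^z]_4(t)\le C\beta^{-1/2}e^{\Lambda_i(T)}\,\mathsf s\,e^{\beta t}.
\end{equation}
Cut $[0,T]$ into $\lceil\beta T\rceil$ intervals of length at most $1/\beta$, and add the fourth moments over these intervals. This gives
\[
\E\big[\|Z^z\|_{(\beta)}^4\,\big|\,\cG\big]\le C\beta^{-1}e^{4\Lambda_i(T)}\mathsf s^4 .
\]
Taking $\E_J$ and using \eqref{eq:expmom} proves \eqref{eq:first}.

The synaptic drift is affine in the input and affine in the potential. By Taylor's formula, $\Delta X-\dot X[\eta]$ therefore solves \eqref{eq:linear} with the same coefficients as $\dot X[\eta]$, and with forcing terms that satisfy
\[
|r_t|\le CM^L|\Delta X_t|^2+(1+\kappa_t)\,|\eta|_i\,|\Delta V_t|,\qquad|r'_t|+|r''_t|\le C|\Delta X_t|^2 .
\]
By \eqref{eq:L4}, Lemma~\ref{lem:linear} applies with $p=2$ and the constant function $H=CM^Le^{2\Lambda_i(T)}|\eta|_i^2$. Since $H^\sharp\le e^{C_1MT}H$, the bound \eqref{eq:remainder} follows from \eqref{eq:expmom}.
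\end{proof}

We now restate this proposition in terms of test functions. Let $\psi$ be a real function on a convex set of paths, or of tuples of paths, and let $|\cdot|$ be a continuous seminorm. We call $\psi$ \emph{$(K_1,K_2)$-smooth} if at every point $x$ there is a linear form $\mathrm D\psi(x)$ such that
\[
|\mathrm D\psi(x)\eta|\le K_1|\eta|,\qquad|\psi(x')-\psi(x)-\mathrm D\psi(x)(x'-x)|\le K_2|x'-x|^2
\]
for all $\eta$ and all $x'$ in the set. All these objects are assumed measurable. Such a function is $K_1$-Lipschitz. Moreover, whenever the four points belong to the set,
\begin{equation}\label{eq:mixed}
|\psi(x+\eta+\eta')-\psi(x+\eta)-\psi(x+\eta')+\psi(x)|\le6K_2\,|\eta|\,|\eta'| .
\end{equation}
To see this, expand at $x$, which gives the bound $3K_2(|\eta|^2+|\eta'|^2)$. Cutting the parallelogram into $n\times n'$ equal pieces turns this bound into $3K_2(\frac{n'}n|\eta|^2+\frac n{n'}|\eta'|^2)$. Then take the infimum over $n,n'$.

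A \emph{test function} for neuron $i$ is a function $f(\xi_i,x)$ which is bounded by $1$ and, for each value of $\xi_i$, is $(1,1)$-smooth in $x\in C([0,T];\R\times\mathsf Q\times[y_*,1])$ for the norm $\|\cdot\|_T$. Up to a constant factor, this includes $\varphi(x_{t_1},\dots,x_{t_n})$ for every $\varphi\in C_b^2$. For a test function $f$, Proposition~\ref{prop:second} shows that
\begin{equation}\label{eq:psi}
\psi_f(u):=\E_Jf\big(\xi_i,\Phi_i(\xi_i,u)\big)\quad\text{is $(C,C)$-smooth on $\cY^N$ for the seminorm }|\cdot|_i .
\end{equation}
Indeed we may take $\mathrm D\psi_f(u)\eta=\E_J\big[\mathrm Df(\xi_i,X)\dot X[\eta]\big]$. The remainder is then at most $\E_J\|\Delta X\|_T^2+\E_J\|\Delta X-\dot X[\eta]\|_T$. The function $\psi_f$ depends on the weights only through row $i$.

\section{The networks propagate chaos whatever the size of the weights}

We first solve the decoupled models. We then compare each of them with the network, and finally let $N$ tend to infinity.

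\subsection*{Well-posedness and stability of the decoupled models}

Set $\theta=1/(4D)$, and fix $\beta$ so that the factor $C\beta^{-1/4}$ in \eqref{eq:first} is at most $\theta$. Let $\mathcal H$ be the set of functions on $\cY$ that are $(1,K)$-smooth for $\|\cdot\|_{(\beta)}$, where the constant $K\ge1$ is chosen in the next proof. For two families of laws on $\cY$, put
\[
\mathbb W(\lambda,\lambda')=\max_jW_1(\lambda_j,\lambda'_j),\qquad
\mathfrak d(\lambda,\lambda')=\max_j\sup_{\phi\in\mathcal H}|\lambda_j(\phi)-\lambda'_j(\phi)| ,
\]
where $W_1$ is the Wasserstein distance for $\|\cdot\|_{(\beta)}$. The metric $\mathbb W$ is complete, and $\mathfrak d\le\mathbb W\le1$. After subtracting a constant and dividing by $K$, every element of $\mathcal H$ is a test function.

\begin{proposition}\label{prop:fixed}
The map $\cT$ is $\frac14$-Lipschitz for $\mathbb W$ and for $\mathfrak d$. Each of the equations \eqref{eq:cavity} and \eqref{eq:MV} has a unique solution. For every test function $f$,
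\begin{align}
|\E f(\xi_i,X^{i,\lambda})-\E f(\xi_i,X^{i,\lambda'})|&\le C\,\mathfrak d(\lambda,\lambda'),\label{eq:stab}\\
|\E f(\xi_i,X^{i,\lambda})-\E f(\xi_i,X^{i,\mathfrak m\lambda})|&\le C\delta .\label{eq:jensen}
\end{align}
\end{proposition}

\begin{proof}
Couple $\lambda_j$ and $\lambda'_j$ optimally, independently for each $j$. Then \eqref{eq:first} gives $\mathbb W(\cT\lambda,\cT\lambda')\le\theta D\,\mathbb W(\lambda,\lambda')$. The map $\mathfrak m$ does not increase $\mathbb W$. So $\cT$ and $\cT\mathfrak m$ have unique fixed points.

Let $\phi\in\mathcal H$. Consider the expectation of $\phi$, evaluated at the $y$-component of $\Phi_i(\xi_i,u)$, as a function of $u^j$ alone. By \eqref{eq:first} and \eqref{eq:remainder}, it is $(K_1,K_2)$-smooth for $\|\cdot\|_{(\beta)}$, with
\[
K_1=\theta\,\E P_{ij},\qquad K_2=(K\theta^2+Ce^{2\beta T})\,\E P_{ij}^2 .
\]
Here $C$ does not depend on $K$. Choose $K$ so that $K\theta^2+Ce^{2\beta T}\le K\theta$. Since $P_{ij}\le1$, this function is $\theta\,\E P_{ij}$ times an element of $\mathcal H$. Replacing $\lambda_j$ by $\lambda'_j$ one index at a time gives $\mathfrak d(\cT\lambda,\cT\lambda')\le\theta D\,\mathfrak d(\lambda,\lambda')$.

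By \eqref{eq:psi} and the equivalence of the two norms, $\E\psi_f(u)$ is $(C\E P_{ij},C\E P_{ij}^2)$-smooth in $u^j$. The same replacement gives \eqref{eq:stab}. For \eqref{eq:jensen}, replace each $Y^j$ in turn by its mean, and expand around this mean. The linear term has expectation zero, and the remainder is at most $C\E P_{ij}^2$.
\end{proof}

\subsection*{Propagation of chaos}

\begin{theorem}\label{thm:chaos}
Under Hypotheses~\ref{hyp:cell} and~\ref{hyp:weights}, there is a constant $C$, independent of $N$ and of the laws of the weights, with the following properties.
\begin{itemize}
\item[(a)] For every neuron $i$ and every test function $f$,
\[
|\E f(\xi_i,X^i)-\E f(\xi_i,\widehat X^i)|\le C\varepsilon .
\]
\item[(b)] For all distinct $i_1,\dots,i_k$ and all test functions $f_1,\dots,f_k$ of the path alone,
\[
\Big|\E\prod_{l=1}^kf_l(X^{i_l})-\prod_{l=1}^k\E f_l(\widehat X^{i_l})\Big|\le Ck^2\varepsilon .
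\]
\item[(c)] For $i\ne j$ and test functions $f_1,f_2$ of the path alone,
\[
\E\,\big|\Cov\big(f_1(X^i),f_2(X^j)\,\big|\,J\big)\big|\le C\varepsilon .
\]
\end{itemize}
In particular, suppose that the weights are constant in time and that each row is exchangeable within each population. Then these bounds hold with $1/N_{\min}$ in place of $\varepsilon$, whatever the laws of the rows.
\end{theorem}

\begin{proof}
\emph{Outline of the method.} We change the datum of one neuron and bound the effect on the others by a power series in the matrix $P$. Two neurons are then correlated only to the extent that two random walks with steps given by $P$ meet. This happens with probability $O(\varepsilon)$, in sparse and dense networks alike. By \eqref{eq:psi}, the correlation between the inputs $j$ and $l$ affects neuron $i$ with the factor $P_{ij}P_{il}$, and these factors have a bounded sum. So the laws of the neurons solve the cavity equation up to $O(\varepsilon)$.

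\medskip\noindent\textbf{Step 1. The influence of one neuron on another.}
Let $(\xi'_l)$ be an independent copy of $(\xi_l)$, with weights $J'$ and matrix $P'$. For $I\subset\{1,\dots,N\}$, let $X(I)$ be the network built from the data $\xi'_l$ for $l\in I$ and $\xi_l$ for $l\notin I$. It has the same law as $X=X(\emptyset)$. Let $\cG$ be generated by both families of environments, and put $d(x,x')=\|x-x'\|_T\wedge1$.

We claim that for some constant $C_2$, with
\[
\mathfrak a_0=1,\qquad\mathfrak a_n=(C_2/\sqrt n)^n,\qquad Q=\sum_{n\ge0}\mathfrak a_n(P+P')^n,
\]
we have, for all $j$ and all $k\notin I$,
\begin{equation}\label{eq:influence}
\E\big[d\big(X^j(I),X^j(I\cup\{k\})\big)^2\,\big|\,J,J'\big]^{1/2}\le Q_{jk}.
\end{equation}
This is clear for $j=k$, so let $j\neq k$. Let $P^I$, $\cL_l$, $\cK_l$ and $\Lambda_l$ refer to the network $X(I)$, and set $g_l=[y^l(I)-y^l(I\cup\{k\})]_2\le1$. Every neuron $l\ne k$ has the same datum in the two networks. Proposition~\ref{prop:lip}(a) therefore gives
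\[
[X^j(I)-X^j(I\cup\{k\})]_2\le\sum_{l}P^I_{jl}\,\cL_jg_l,\qquad
g_l\le\sum_{l'}P^I_{ll'}\,\cK_lg_{l'}\quad(l\ne k).
\]
Substitute the second inequality repeatedly into the first, and use $g_k\le1$ whenever the index $k$ is reached. A path $j=j_0,j_1,\dots,j_n=k$ contributes
\[
P^I_{j_0j_1}\cdots P^I_{j_{n-1}j_n}\;\big(\cL_{j_0}\cK_{j_1}\cdots\cK_{j_{n-1}}1\big)(T).
\]
Let $\mathsf S$ be the set $\{j_0,\dots,j_{n-1}\}$, so that a repeated index is counted once. Apply Proposition~\ref{prop:lip}(b) to each operator, with $\beta=n$ and $B(t)=nt+\sum_{l\in\mathsf S}\Lambda_l(t)$. Since $1\le e^B$,
\begin{equation}\label{eq:path}
\big(\cL_{j_0}\cK_{j_1}\cdots\cK_{j_{n-1}}1\big)(T)\le\Big(\frac C{\sqrt n}\Big)^n\exp\Big(\sum_{l\in\mathsf S}\Lambda_l(T)\Big).
\end{equation}
The paths which have not reached $k$ after $n$ steps contribute at most $(CD/\sqrt n)^n\exp\sum_{l\le N}\Lambda_l(T)$. This tends to zero almost surely. Given the weights, the exponential in \eqref{eq:path} is a product of at most $n$ independent factors, so its $L^2$ norm is at most $C^n$. Minkowski's inequality and the entrywise bound $P^I\le P+P'$ prove \eqref{eq:influence}.

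The process $X^i$ is the response of the datum $\xi_i$ to the input $y(\emptyset)$. Compare it with the response of the same datum to the input $y(\{i\})$. We apply Proposition~\ref{prop:lip}(a) once, and then the above expansion with $I=\emptyset$ and $k=i$. The paths now go from $i$ to $i$ in at least one step, and we obtain
\begin{equation}\label{eq:loop}
\E\big\|X^i-\Phi_i\big(\xi_i,y(\{i\})\big)\big\|_T\le\sum_{n\ge1}\mathfrak a_n\,\E(P^n)_{ii}.
\end{equation}

\medskip\noindent\textbf{Step 2. Two walks rarely meet.}
Let $\mathsf P$ be any of the matrices $P$, $2P$ and $P+P'$. Its rows are independent, its row sums are at most $2D$, and $\E\mathsf P_{ij}\le2\varepsilon$. We claim that for $j\ne l$,
\begin{equation}\label{eq:collision}
\E\sum_k(\mathsf P^n)_{jk}(\mathsf P^{n'})_{lk}\le(n+n'+1)^2(2D)^{n+n'}\varepsilon,
\qquad\text{and}\qquad\E(\mathsf P^n)_{ii}\le n^2(2D)^n\varepsilon\quad(n\ge1).
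\end{equation}
The matrix $\mathsf P/(2D)$ is the transition matrix of a killed random walk. Run it for $n$ steps from $j$, then for $n'$ steps from $l$. Keep a list of the visited sites, which initially contains $j$ and $l$. If the two walks end at the same site, some step lands on a site that is already listed.

Up to and including the first such step, all the steps use different rows. The probability of a given sequence of such steps is thus a product of entries of $\E\mathsf P/(2D)$. The last step has at most $n+n'+1$ possible targets, each of weight at most $\varepsilon$. The sum over the earlier steps is at most $1$. Summing over the rank of the last step gives the first bound. The second is proved in the same way, with a single walk.

The sequence $\mathfrak a_n$ decays faster than any geometric sequence. Hence
\begin{equation}\label{eq:QQ}
\E\sum_kQ_{jk}Q_{lk}\le C\varepsilon\quad(j\ne l),\qquad\sum_{n\ge1}\mathfrak a_n\E(P^n)_{ii}\le C\varepsilon .
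\end{equation}

\medskip\noindent\textbf{Step 3. Decoupling.}
Let $\psi(x_1,\dots,x_N)$ be a bounded measurable function of $N$ paths, and let $\ell_1,\dots,\ell_N\ge0$. Assume that for $j\ne l$, the mixed second difference of $\psi$ under the changes $x_j\to x'_j$ and $x_l\to x'_l$ is bounded in absolute value by $\ell_j\ell_l\,d(x_j,x'_j)\,d(x_l,x'_l)$. Let $X^1_*,\dots,X^N_*$ be independent, with $X^j_*$ distributed as $X^j$. We claim that
\begin{equation}\label{eq:decoupling}
|\E\psi(X)-\E\psi(X_*)|\le\frac12\sum_{j<l}\ell_j\ell_l\,\E\sum_kQ_{jk}Q_{lk}\le C\varepsilon\Big(\sum_j\ell_j\Big)^2 .
\end{equation}

Take $X_*$ independent of the data, and replace $X^j$ by $X^j_*$ for $j=1,\dots,N$ in this order. Let $\psi_j(x_j,x_{>j})$ be $\psi$ averaged over $X^1_*,\dots,X^{j-1}_*$, and put $I_k=\{1,\dots,k\}$. Since $X^j(I_N)$ is independent of $X$, the $j$-th replacement lowers the expectation by $\sum_{k=1}^N\mathsf T_{jk}$, where
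\[
\mathsf T_{jk}=\E\Big[\psi_j\big(X^j(I_{k-1}),X^{>j}(\emptyset)\big)-\psi_j\big(X^j(I_k),X^{>j}(\emptyset)\big)\Big].
\]
Exchanging $\xi_k$ and $\xi'_k$ preserves the joint law of the data. So we also have
\[
\mathsf T_{jk}=\E\Big[\psi_j\big(X^j(I_k),X^{>j}(\{k\})\big)-\psi_j\big(X^j(I_{k-1}),X^{>j}(\{k\})\big)\Big].
\]
Add the two expressions, and change the coordinates $l>j$ one at a time. This gives
\[
2|\mathsf T_{jk}|\le\sum_{l>j}\ell_j\ell_l\,\E\Big[d\big(X^j(I_{k-1}),X^j(I_k)\big)\,d\big(X^l(\emptyset),X^l(\{k\})\big)\Big].
\]
By the Cauchy--Schwarz inequality given $(J,J')$ and by \eqref{eq:influence}, the last expectation is at most $\E[Q_{jk}Q_{lk}]$. Together with \eqref{eq:QQ}, this proves \eqref{eq:decoupling}.

\medskip\noindent\textbf{Step 4. The laws of the neurons almost solve the cavity equation.}
Let $\nu_j$ be the law of $y^j$, and let $f$ be a test function for neuron $i$. The input $y(\{i\})$ is independent of $\xi_i$. By \eqref{eq:loop} and \eqref{eq:QQ},
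\[
\big|\E f(\xi_i,X^i)-\E\psi_f\big(y(\{i\})\big)\big|\le C\varepsilon .
\]
Fix row $i$ of $J$. This does not change the law of the network $X(\{i\})$. By \eqref{eq:psi} and \eqref{eq:mixed}, Step~3 applies to this network and to $\psi_f$, with $\ell_j=CP_{ij}$. Since $\sum_jP_{ij}\le D$, averaging over the row gives
\begin{equation}\label{eq:almost}
|\E f(\xi_i,X^i)-\E f(\xi_i,X^{i,\nu})|\le C\varepsilon .
\end{equation}
Applied to the elements of $\mathcal H$, this reads $\mathfrak d(\nu,\cT\nu)\le C\varepsilon$. By Proposition~\ref{prop:fixed},
\[
\mathfrak d(\nu,\mu)\le\mathfrak d(\nu,\cT\nu)+\tfrac14\mathfrak d(\nu,\mu),
\]
so $\mathfrak d(\nu,\mu)\le C\varepsilon$. Part (a) now follows from \eqref{eq:almost} and \eqref{eq:stab}.

For (b), apply \eqref{eq:decoupling} to $\prod_lf_l(x_{i_l})$, with $\ell_j=2$ on $\{i_1,\dots,i_k\}$ and $\ell_j=0$ elsewhere. Then use (a) for each factor.

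For (c), fix $J$. A deterministic matrix has independent rows, so the first inequality of \eqref{eq:decoupling} applies, with $J'=J$. It bounds the absolute value of the conditional covariance by $2\sum_kQ_{ik}Q_{jk}$, where now $Q=\sum_n\mathfrak a_n(2P)^n$. It remains to take the expectation and to use \eqref{eq:collision} with $\mathsf P=2P$.

The last assertion of the theorem follows from \eqref{eq:exch} with $D=1$.
\end{proof}

\begin{remark}[The rate is optimal]
Take two populations of $n$ identically distributed neurons. The first receives no input, and its initial value $y_0$ is not deterministic. Each neuron of the second starts at a fixed potential $v_0\ne\oV$, and receives one synapse of weight $1$ from a uniformly chosen neuron of the first. Then $\varepsilon=1/(2n)$.

Let $f(x)=\varphi(v_t)$, with $\varphi\in C_c^\infty$ and $\varphi'(v_0)\ne0$. Let $\psi_t(u)$ be the expectation of $f$ for a neuron of the second population with input $u$. Two such neurons share their presynaptic neuron with probability $1/n$. Hence
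\[
\Cov\big(f(X^i),f(X^j)\big)=\frac1n\Var\psi_t(y),
\]
where $y$ is the output of an isolated neuron of the first population. By It\^o's formula, $(\psi_t(u)-\varphi(v_0))/t$ tends, as $t\to0$, to a constant plus $\varphi'(v_0)(\oV-v_0)u_0$. So the variance is positive for some $t$, and it does not depend on $n$. No product law can therefore approximate the one- and two-neuron marginals with an error $o(1/n)$.
\end{remark}

\begin{remark}[The role of the conductances]
Theorem~\ref{thm:chaos} has no analogue for current-based synapses, where $-J^{ij}y^j(V^i-\oV)$ is replaced by $\pm J^{ij}y^j$. Take $2n$ isolated, identically distributed neurons with nondeterministic $y_0$. Let $n$ of them excite, and $n$ of them inhibit, every neuron of a further population, with weights $n^{-1/2}$. Then $P_{ij}\le1/(2n)$. If the target neurons have $F=-v$, two of them satisfy
\[
\Cov(V^i_t,V^j_t)=2\Var\int_0^te^{-(t-s)}y_s\,ds .
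\]
This is positive for small $t>0$ and does not depend on $n$.
\end{remark}

\subsection*{Accuracy of the mean-field model}

Asymptotic independence does not imply that the inputs can be replaced by their means. The next theorem shows that this replacement is governed by $\delta$.

\begin{theorem}\label{thm:MV}
Assume Hypotheses~\ref{hyp:cell} and~\ref{hyp:weights}, and set $\mathcal E_i=\sup_{t\le T}\E\big[|X^i_t-\widetilde X^i_t|^2\wedge1\big]$.
\begin{itemize}
\item[(a)] For every $i$ and every test function $f$,
\[
|\E f(\xi_i,X^i)-\E f(\xi_i,\widetilde X^i)|\le C(\varepsilon+\delta),\qquad\mathcal E_i\le C(\varepsilon+\delta).
\]
\item[(b)] Suppose that the weights are constant in time and that the reversal potentials take two values $V_-<V_+$. Let $\kappa^i_\pm$ be the total weight of the synapses onto $i$ with reversal potential $V_\pm$. Let $c_0>0$ be such that, for all $j$, $V^j_0\in[V_-+c_0,V_+-c_0]$ and $\Var y^j_0\ge c_0$. Then there is $c>0$, independent of $N$ and of the laws of the weights, such that
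\[
\mathcal E_i\ge c\,\E\Big[\mathbf 1_{\mathsf B_i}\sum_jP_{ij}^2\Big]-C\varepsilon,\qquad
\mathsf B_i=\big\{1+\min(\kappa^i_+,\kappa^i_-)\ge c_0(1+\kappa^i)\big\}.
\]
\item[(c)] Consider a sequence of networks that satisfy the assumptions of (b) with the same constants. Suppose that $\varepsilon\to0$ and that the variables $\log\frac{1+\kappa^i_+}{1+\kappa^i_-}$ form a tight family. Then $\max_i\mathcal E_i\to0$ if and only if $\delta\to0$.
\end{itemize}
\end{theorem}

Some comparison between excitation and inhibition is needed in (b). A neuron whose synapses are all excitatory and very strong stays near $V_+$, whatever its inputs are.

\begin{proof}
\textbf{Step 1. The upper bound.} By \eqref{eq:jensen}, $\mathfrak d(\cT\widetilde\mu,\widetilde\mu)\le C\delta$. The contraction property gives $\mathfrak d(\mu,\widetilde\mu)\le C\delta$. The first bound of (a) follows from Theorem~\ref{thm:chaos}(a), \eqref{eq:stab} and \eqref{eq:jensen}.

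Let $\varphi(x)=|x|^2/(1+|x|^2)$, so that $\frac12(|x|^2\wedge1)\le\varphi(x)\le|x|^2\wedge1$. Since $\widetilde X^i$ is a function of $\xi_i$, $f(\xi_i,x)=\varphi(x_t-\widetilde X^i_t)$ is a test function. It vanishes at $x=\widetilde X^i$, which gives the second bound.

\medskip\noindent\textbf{Step 2. The potential stays away from the reversal potentials.}
In Steps~2 and~3 the constants may depend on $c_0$. Set
\[
c_1=c_0\min\big(\tfrac12,\tfrac14y_*(V_+-V_-)\big),\qquad\Omega_0=\big\{|\sigma|\,\|W^{i,V}\|_T\le c_1/4\big\}.
\]
The event $\Omega_0$ has positive probability and is independent of the weights. Fix an environment $e_i$ in $\Omega_0\cap\mathsf B_i$. Then $M\le C$, so $F$ and its derivatives are bounded along all responses.

We have $2c_1\le c_0\le(V_+-V_-)/2$ and $\kappa_+\le(1+\kappa_-)/c_0$. When $V\ge V_+-2c_1$, the synaptic drift is therefore at most
\[
2c_1\kappa_+-\tfrac12y_*(V_+-V_-)\kappa_-\le2c_1/c_0\le1 .
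\]
Hence $V_t\le V_+-2c_1+Ct+c_1/2$. The same argument applies near $V_-$. So there is $t_1\in(0,T\wedge1]$, independent of the weights, such that every response satisfies $V_t\in[V_-+c_1,V_+-c_1]$ for $t\le t_1$.

\medskip\noindent\textbf{Step 3. Each input has an effect of order $P_{ij}$.}
Write $\widehat X^i=\Phi_i(\xi_i,Y)$, and replace $Y^j$ by an independent copy. Let $\eta$ be the difference of the two versions of $Y^j$, and $\Delta X$ the difference of the responses. The coefficients of the $y$-equation are bounded. Hence
\[
|\eta|\le1,\qquad\E\eta_0^2\ge2c_0,\qquad\E|\eta_s-\eta_0|\le C\sqrt s .
\]
By \eqref{eq:linear} and \eqref{eq:forcing}, for $t\le t_1$,
\[
\Delta V_t=\pm\int_0^tk_s\,\eta_s\,ds+\int_0^te^{\int_s^t(F^v-G)}F^z_s\cdot\Delta z_s\,ds,
\qquad k_s=e^{\int_s^t(F^v-G)}J^{ij}\,|V_\pm-V^\circ_s| ,
\]
where $V_\pm$ is the reversal potential of the synapse from $j$. By Step~2,
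\[
cJ^{ij}e^{-\kappa(t-s)}\le k_s\le CJ^{ij}e^{-y_*\kappa(t-s)} .
\]
The integrals over $[0,t]$ of both bounds are comparable to $\omega=J^{ij}\min(t,1/\kappa)$, and $\omega\ge tP_{ij}$. Since the potential is bounded by $C$, Lemma~\ref{lem:linear} applies with $\cG=\sigma(e_i)$ and $H=CP_{ij}$. It gives $[\Delta z]_2(t)\le C\sqrt t\,P_{ij}$. Using $\eta_s\eta_0\ge\eta_0^2-|\eta_s-\eta_0|$, we obtain
\[
\pm2\Cov(\widehat V^i_t,Y^j_0\mid e_i)=\pm\E[\Delta V_t\,\eta_0\mid e_i]\ge c\,\omega-C\omega\sqrt t-Ct^{3/2}P_{ij}\ge\omega\,(c-C\sqrt t).
\]
Fix $t=t_0>0$ small, independently of the weights. Then $|\Cov(\widehat V^i_{t_0},Y^j_0\mid e_i)|\ge cP_{ij}$.

The variables $Y^j_0$ are independent of each other and of $\xi_i$, and have variances at most $1$. Bessel's inequality given $\xi_i$, followed by Jensen's inequality, yields
\[
\E\big[\Var(\widehat V^i_{t_0}\mid\xi_i)\,\big|\,e_i\big]\ge\sum_j\Cov(\widehat V^i_{t_0},Y^j_0\mid e_i)^2\ge c\sum_jP_{ij}^2
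\qquad\text{on }\Omega_0\cap\mathsf B_i .
\]
On this event $\widehat V^i_{t_0}\in[V_-,V_+]$. So $\varphi(\widehat V^i_{t_0}-\widetilde V^i_{t_0})$ is at least $c$ times the squared distance from $\widehat V^i_{t_0}$ to the projection of $\widetilde V^i_{t_0}$ on this interval. That projection is a function of $\xi_i$. Therefore
\[
\E\varphi(\widehat V^i_{t_0}-\widetilde V^i_{t_0})\ge c\,\mathbb P(\Omega_0)\,\E\Big[\mathbf 1_{\mathsf B_i}\sum_jP_{ij}^2\Big].
\]
By Theorem~\ref{thm:chaos}(a), replacing $\widehat V^i$ by $V^i$ costs at most $C\varepsilon$. This proves (b).

\medskip\noindent\textbf{Step 4. The equivalence.} One implication is (a). Conversely, suppose that $\max_i\mathcal E_i\to0$. Since $\sum_jP_{ij}^2\le1$, part (b) gives $\limsup\delta\le\sup_{N,i}\mathbb P(\mathsf B_i^c)$ for every small $c_0$. By tightness, the right side tends to zero with $c_0$.
\end{proof}

\subsection*{The limit models}

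From now on the weights are constant in time, so $D=1$. We consider a sequence of networks with $N\to\infty$, in which the law of $X^i_0$ depends only on $p(i)$.

The \emph{profile} of row $i$ is $\pi=(s^\gamma,(\pi^\gamma_k)_{k\ge1})_{\gamma\in\mathcal P}$. Here $s^\gamma=\sum_{p(j)=\gamma}P_{ij}$, and $\pi^\gamma_1\ge\pi^\gamma_2\ge\cdots$ are the terms of this sum in decreasing order, followed by zeros. Profiles belong to the set
\[
\mathcal S=\Big\{\pi:\ \pi^\gamma_1\ge\pi^\gamma_2\ge\dots\ge0,\quad\sum_{k\geq1}\pi^\gamma_k\le s^\gamma,\quad\sum_\gamma s^\gamma\le1\Big\}.
\]
This is a version of Kingman's simplex~\cite{Kingman}, and it is compact for coordinatewise convergence. For $\pi\in\mathcal S$ we put
\[
\tau=1-\sum_\gamma s^\gamma,\qquad\pi^\gamma_0=s^\gamma-\sum_{k\ge1}\pi^\gamma_k .
\]
A finite row has $\tau=1/(1+\kappa^i)$ and $\pi^\gamma_0=0$. In a limit, $\pi^\gamma_0$ is the mass of the vanishing synapses, and $\tau=0$ means that the total conductance diverges.

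Let $\Pi=(\Pi_\alpha)$ be laws on $\mathcal S$ and $\lambda=(\lambda_\gamma)$ laws on $\cY$. A limit neuron of population $\alpha$ draws a profile with law $\Pi_\alpha$ and paths $Y^{\gamma,k}$ with laws $\lambda_\gamma$. These are independent of each other, of its initial state and of its noise. Set
\[
g^\gamma_t=\pi^\gamma_0\,\E Y^{\gamma,1}_t+\sum_{k\ge1}\pi^\gamma_k\,Y^{\gamma,k}_t .
\]
The variables $z$ obey the same equations as before, and the potential solves
\begin{equation}\label{eq:limit}
\tau\,\big(dV_t-F_\alpha(t,V_t,q_t)\,dt-\sigma_\alpha dW^V_t\big)=-\sum_\gamma g^\gamma_t\,(V_t-\oV^{\alpha\gamma})\,dt .
\end{equation}
When $\tau=0$, this means that $V_t=\sum_\gamma g^\gamma_t\oV^{\alpha\gamma}/\sum_\gamma g^\gamma_t$ for $t>0$. Let $(\cT_\Pi\lambda)_\alpha$ be the law of the resulting process $y$. The \emph{limit model} is the equation $\lambda=\cT_\Pi\lambda$.

\begin{theorem}\label{thm:limits}
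For every $\Pi$ the limit model has a unique solution. In the above setting, assume that $\varepsilon\to0$ and that the law $\Pi^N_\alpha$ of the profile of row $i$ depends on $i$ only through $\alpha=p(i)$. Suppose that $\Pi^N\to\Pi$ weakly. Then any $k$ distinct neurons, taken in prescribed populations, converge to $k$ independent neurons of the limit model, in the sense of finite-dimensional distributions at times in $(0,T]$.

Since $\mathcal S$ is compact, every subsequence has a further subsequence along which $\Pi^N$ converges. Hence there are no other limits.
\end{theorem}

If $N_{\min}\to\infty$, this applies along subsequences to all independent nonnegative weights whose laws depend only on $N$, $p(i)$ and $p(j)$.

\begin{proof}
\textbf{Step 1. Continuity of a limit neuron.} Let $(s_n,g_n)$ and $(s,g)$ be deterministic, with $g^\gamma_n\in s^\gamma_n\cY$, $s_n\to s$, and $g_n\to g$ uniformly. Use the same initial state and noise for all these neurons. We claim that $V^n_t\to V_t$ for each $t>0$ and that $\|z^n-z\|_T\to0$, both in probability.

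If $\tau>0$, then \eqref{eq:limit} describes a neuron of Section~\ref{sec:one} with one synapse of weight $s^\gamma/\tau$ from each population. Its normalized weights are the $s^\gamma$. The difference $X^n-X$ solves \eqref{eq:linear} with $r'=r''=0$ and $|r|\le CM\|g_n/\tau_n-g/\tau\|_T$. Lemma~\ref{lem:linear} gives the claim.

If $\tau=0$, the functions $v^n=\sum_\gamma g^\gamma_n\oV^{\alpha\gamma}/\sum_\gamma g^\gamma_n$ converge to $V$ uniformly on $(0,T]$. When $\tau_n=0$ we have $V^n=v^n$. Otherwise set $G_n=\sum_\gamma g^\gamma_n/\tau_n$, so that
\[
V^n_t=V_0e^{-\int_0^tG_n}+\int_0^te^{-\int_s^tG_n}\big(G_n(s)v^n_s\,ds+F(s,V^n_s,q^n_s)\,ds+\sigma\,dW^V_s\big).
\]
We have $\min G_n\ge y_*(1-\tau_n)/\tau_n\to\infty$. The term in $v^n$ is thus an approximate identity and converges to $V_t$. The initial term tends to zero. So does the term in $F$, because $\|X^n\|_T\le M$. The stochastic integral has variance at most $\sigma^2/(2\min G_n)$. Finally,
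\[
\E\|z^n-z\|_T^2\le C\int_0^T\E|V^n_t-V_t|^2dt\to0
\]
by dominated convergence.

\medskip\noindent\textbf{Step 2. Existence and uniqueness.} For deterministic $g,g'$ with the same $s$,
\[
\E\|y-y'\|_{(\beta)}\le\tfrac14\sum_\gamma\|g^\gamma-g'^\gamma\|_{(\beta)} .
\]
For $\tau>0$ this is \eqref{eq:first}. For $\tau=0$, multiply $s,g,g'$ by $1-1/n$ and use Step~1. Coupling the paths $Y^{\gamma,k}$ optimally, we see that $\cT_\Pi$ is $\frac14$-Lipschitz for $\mathbb W$. Let $\mu^\infty$ be its fixed point.

On families that are constant within populations, the map $\cT$ of the $N$-th network coincides with $\cT_{\Pi^N}$. By uniqueness, the solution of \eqref{eq:cavity} is the fixed point $\mu^N$ of $\cT_{\Pi^N}$.

\medskip\noindent\textbf{Step 3. Convergence.} Take paths $Y^{\gamma,k}$ with laws $\mu^\infty_\gamma$, and write
\[
g^\gamma(\pi)=s^\gamma\E Y^{\gamma,1}+\sum_{k\ge1}\pi^\gamma_k\big(Y^{\gamma,k}-\E Y^{\gamma,1}\big).
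\]
Since $\pi^\gamma_k\le1/k$, we have $\sum_{k>k_0}(\pi^\gamma_k)^2\le1/k_0$. Evaluate the tail of the series on a grid of $n$ points with mesh $T/n$. Uniformly in $\pi$, we get
\[
\E\Big\|\sum_{k>k_0}\pi^\gamma_k\big(Y^{\gamma,k}-\E Y^{\gamma,1}\big)\Big\|_T\le\frac n{\sqrt{k_0}}+2\,\E\sup_{|t-t'|\le T/n}|Y^{\gamma,1}_t-Y^{\gamma,1}_{t'}| .
\]
Letting $k_0\to\infty$ and then $n\to\infty$ shows that $\pi\mapsto g(\pi)$ is continuous in $L^1$.

By Skorokhod's representation, take profiles $\pi^N\to\pi$ almost surely, with laws $\Pi^N_\alpha$ and $\Pi_\alpha$, independent of everything else. Then $g(\pi^N)\to g(\pi)$ in probability. Step~1, applied along almost surely convergent subsequences, gives $\mathbb W(\cT_{\Pi^N}\mu^\infty,\mu^\infty)\to0$. Therefore
\[
\mathbb W(\mu^N,\mu^\infty)\le\tfrac43\,\mathbb W(\cT_{\Pi^N}\mu^\infty,\mu^\infty)\to0 .
\]
Now replace the $Y^{\gamma,k}$ in $g(\pi^N)$ by optimally coupled paths with laws $\mu^N_\gamma$. The result still converges to $g(\pi)$ in probability. By Step~1, the cavity process $\widehat X^i$ converges to the limit neuron at positive times. Theorem~\ref{thm:chaos}(b) transfers this convergence to the network and gives the independence.
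\end{proof}

\begin{corollary}\label{cor:balance}
In the same setting, let $J^{ij}=\Gamma_N\mathsf w_{ij}/N$, where $\Gamma_N\to\infty$ at any rate. Assume that the $\mathsf w_{ij}\ge0$ are independent, with laws depending only on $(p(i),p(j))$ and with means $\bar J^{p(i)p(j)}\in(0,\infty)$. Assume also that $N_\gamma/N\to r_\gamma>0$. Then, for $p(i)=\alpha$ and $t\in(0,T]$, $V^i_t\to v^\alpha_t$ in probability and $\E y^i_t\to\overline y^\alpha_t$, where $\overline y^\alpha_0=\E y^i_0$ and
\begin{equation}\label{eq:ode}
\frac{d\overline y^\alpha_t}{dt}=a^\alpha_rS_\alpha(v^\alpha_t)(1-\overline y^\alpha_t)-a^\alpha_d\,\overline y^\alpha_t,\qquad
v^\alpha_t=\frac{\sum_\gamma r_\gamma\bar J^{\alpha\gamma}\,\oV^{\alpha\gamma}\,\overline y^\gamma_t}{\sum_\gamma r_\gamma\bar J^{\alpha\gamma}\,\overline y^\gamma_t}.
\end{equation}
\end{corollary}

\begin{proof}
The weights are integrable. So $N^{-1}\sum_{p(j)=\gamma}\mathsf w_{ij}\to r_\gamma\bar J^{\alpha\gamma}$ and $N^{-1}\max_j\mathsf w_{ij}\to0$ in probability. The profiles therefore converge to the deterministic profile with $\tau=0$, $\pi^\gamma_k=0$ for $k\ge1$, and $s^\gamma$ proportional to $r_\gamma\bar J^{\alpha\gamma}$. Apply Theorem~\ref{thm:limits}. The limit potential is deterministic, so taking expectations in the $y$-equation gives \eqref{eq:ode}.
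\end{proof}

The values $v^\alpha_t$ are those at which the mean synaptic current vanishes. They are the balanced voltages of~\cite[Section~3.2]{QT}, and \eqref{eq:ode} gives their evolution. The scaling of~\cite{VS} is $\Gamma_N=\sqrt N$. The signed conductances that are also considered in~\cite{QT} are not covered.

\section{Conclusion}

For the networks studied here, the normalization of the weights by $1/N$ is not needed for propagation of chaos. Positive conductances normalize the interaction by themselves. For exchangeable rows, the error is of order $1/N_{\min}$ uniformly over all laws of the weights. The scaling only decides which model of the family \eqref{eq:limit} appears in the limit.

Our constants depend on $T$ and on the lower bound for the initial amount of neurotransmitter. We do not address the long-time question raised at the end of~\cite{BFT}. The proof also uses the independence of the rows and the fact that the weights do not depend on the activity. Correlated reciprocal connections and synaptic plasticity would require further arguments.

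\end{document}
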